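\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\newcommand{\Uh}{\mathcal{UHIT}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\FCH}{FCH}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Counting unsatisfiable hitting clause-sets:\\ deficiency and full clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
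  Unsatisfiable hitting clause-sets (UHITs) are the partitions of the boolean hypercube into subcubes. Kullmann and Zhao have proposed to classify them by their \emph{deficiency} $k$, the number of clauses minus the number of variables. The objects to be listed are the \emph{nonsingular} UHITs, in which every variable occurs at least twice in each sign. We determine the length of this list to first order in the exponent: there are $k^{k+o(k)}$ isomorphism types.

  More precisely, let $S_2(k)$ be the least $m$ such that $2^k$ divides $m!$, and call a clause \emph{full} if it contains all variables. Uniformly for $0 \le f \le S_2(k)$, there are $k^{k-f+o(k)}$ types of nonsingular UHITs of deficiency $k$ with at least $f$ full clauses. For $f > S_2(k)$ there are none, as conjectured by Kullmann and Zhao.

  We also show that $\set{0,1}^N$ has $N^{c-1}c^{o(c)}$ partitions into $c$ subcubes, as $c \to \infty$, uniformly in $N \ge \log_2 c$. Up to the factor $c^{o(c)}$ this is the number of decision trees with $c$ leaves. The proof combines a container argument with an approximate form of Tarsi's Lemma.
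\end{abstract}

\noindent\textbf{\textit{Keywords}} hitting clause-sets, subcube partitions, minimal unsatisfiability, deficiency, full clauses, Smarandache primitive numbers, asymptotic enumeration, container method

\tableofcontents

\section{Introduction}
\label{sec:intro}

A classification should come with an estimate of how much there is to classify. We give such an estimate for unsatisfiable hitting clause-sets. Roughly speaking, each unit of deficiency allows the free choice of one variable, each full clause takes one such choice away, and all other information is of lower order.

We begin with the definitions. A \emph{literal} is a variable $v$ or its complement $\ol v$; in examples, variables are positive integers and $\ol v = -v$. A \emph{clause} is a finite set of literals without a complementary pair, and a \emph{clause-set} $F$ is a finite set of clauses. It has $c(F)$ clauses, $n(F)$ variables, and \emph{deficiency} $\delta(F) = c(F)-n(F)$. A clause of length $n(F)$ is \emph{full}, and $\fc(F)$ is the number of these. Two clauses \emph{clash} if one contains the complement of a literal of the other, and $F$ is \emph{hitting} if any two of its clauses clash. The class of unsatisfiable hitting clause-sets is $\Uh$. So $F \in \Uh$ iff every assignment falsifies exactly one clause. We call $F$ \emph{nonsingular} if each of its variables occurs at least twice in each sign. An \emph{isomorphism} renames variables and flips signs.

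The leaves of a decision tree yield an element of $\Uh$, for example
\[
  \set{\set{1,2},\set{1,-2},\set{-1,2},\set{-1,-2}}.
\]
The following element has no variable common to all clauses, and thus does not come from a tree:
\[
  \set{\set{1,2,3},\set{-1,-2,-3},\set{-1,2},\set{-2,3},\set{-3,1}}.
\]
Up to isomorphism these are the only nonsingular elements of deficiency $2$ (\cite{KB}).

Let $T(k,f)$ be the number of isomorphism types of nonsingular $F \in \Uh$ with $\delta(F)=k$ and $\fc(F) \ge f$. Thus $T(k,0)$ is the size of the whole $k$-th layer of the classification, and $T(2,0)=2$. Let $S_2(k)$ be the least $m$ with $2^k \mid m!$. All logarithms are binary, and for $x \ge 4$ we put
\[
  E(x) := x\,(\log x)^{2/3}\log\log x ,
\]
which is $o(x\log x)$. We prove that for $k \ge 4$
\begin{equation}\label{eq:T}
  \log T(k,f) = (k-f)\log k + O(E(k)) \qquad \text{if } 0 \le f \le S_2(k),
\end{equation}
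while $T(k,f)=0$ if $f > S_2(k)$. For the number $H(N,c)$ of partitions of $\set{0,1}^N$ into exactly $c$ subcubes we prove
\begin{equation}\label{eq:H}
  \log H(N,c) = (c-1)\log N + O(E(c)) \qquad \text{if } 4 \le c \le 2^N .
\end{equation}
Here and below all implied constants are absolute.

\subsection{Background}
\label{sec:back}

Every $F \in \Uh$ is minimally unsatisfiable, and so $\delta(F) \ge 1$ by Tarsi's Lemma (\cite{AL}). A variable occurring only once in some sign can be eliminated without leaving $\Uh$ or changing the deficiency, which is why the classification concentrates on nonsingular clause-sets. The Finiteness Conjecture of Kullmann and Zhao \cite{KZ11} says that $T(k,0)$ is finite. In \cite{KZ16} they prove this for $k=3$, and conjecture the sharp bound $n(F) \le 4k-5$ for $k \ge 2$. Small cases have been enumerated by computer in \cite{PS}, and many constructions are given in \cite{Irr}.

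Our starting point is the study of full clauses in \cite{KZ15}. There $\FCH(k)$ denotes the maximum of $\fc(F)$ over $F \in \Uh$ of deficiency $k$. The inequality $\FCH(k) \ge S_2(k)$ is proved, equality is conjectured, and it is suggested that full clauses strongly constrain the structure of a clause-set. Formula \eqref{eq:T} measures this effect over the whole range of $f$.

Subcube partitions have been counted before, with the dimension as the parameter; see Alon, Balogh and Potapov \cite{ABP} and the recent papers \cite{Rec1,Rec2}. Those counts are dominated by partitions into very small subcubes, where the number of variables is about $\log c$. We know of no earlier asymptotic result in terms of the number of parts or the deficiency. For covering systems of the integers, the tree-like exact systems of a given size are counted in \cite{GGRS}, and the minimal systems in \cite{BBMST}.

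The variable-clause matrix gives the trivial bound $3^{nc}$ for the number of clause-sets with $c$ clauses over $n$ variables. Minimal unsatisfiability alone does not remove the quadratic exponent. Take $\set{-1,\dots,-n}$ together with the clauses $\set{i} \cup B_i$ for $1 \le i \le n$, where $B_i \sse \set{-1,\dots,-(i-1)}$ is arbitrary. This yields $2^{n(n-1)/2}$ minimally unsatisfiable clause-sets of deficiency $1$ (boolean ``frames'' in the sense of \cite{BBMST}). Nor does \eqref{eq:H} follow by converting partitions into decision trees, since this can increase the size superpolynomially (\cite{Hit}).

\subsection{The upper bound}
\label{sec:method}

The lower bounds in \eqref{eq:T} and \eqref{eq:H} come from decision trees and from the construction in \cite{KZ15}. The work lies in the upper bound. We describe an arbitrary $F \in \Uh$, with $n$ variables and $c$ clauses, by few bits. Naming a variable costs $\log n$ bits, and we can afford only about one name per clause, although the clauses may be very long.

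The clauses are described in order of increasing length, about $(\log c)^{1/3}$ lengths at a time. The clauses already known leave only a small part of the cube uncovered. Inside this part, a variant of the container algorithm of Kleitman and Winston \cite{KW} cheaply determines each of the next clauses up to $O((\log c)^{1/3})$ literals. The missing literals are treated as unknowns. Whenever two clauses with a substantial overlap do not yet clash, an unknown is identified with another literal, which is cheap as well. In the end we have almost a partition, and an approximate form of Tarsi's Lemma shows that at most about one unknown per clause has to be named. First occurrences of variables need no name, since we count up to isomorphism. This is how the deficiency appears in the exponent.

\subsection{Overview on results}
\label{sec:overview}

Section \ref{sec:range} bounds the parameters by two short arguments. Theorem \ref{thm:fch} shows $\FCH = S_2$. Theorem \ref{thm:linear} shows $n(F) \le 5k-4$ for nonsingular $F \in \Uh$ of deficiency $k$; this gives finiteness, but not the conjectured sharp bound. The two main tools are Lemma \ref{lem:kernel}, on kernels, and Lemma \ref{lem:tarsi}, the approximate Tarsi Lemma. They yield the general upper bound in Theorem \ref{thm:upper}. Formulas \eqref{eq:T} and \eqref{eq:H} are then Theorems \ref{thm:T} and \ref{thm:H}.

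\section{Preliminaries}
\label{sec:prelim}

Assignments are always total, on some finite set of variables containing all variables under consideration, and $\mu$ is the uniform probability measure on them. The variables of a clause $C$ form the set $\var(C)$. The \textbf{cube} $[C]$ is the set of assignments falsifying $C$, so that $\mu([C]) = 2^{-\abs C}$. Two clauses $C,D$ clash iff their cubes are disjoint; otherwise $[C] \cap [D] = [C \cup D]$. For $F \in \Uh$ we have
\[
  \sum_{C \in F} 2^{-\abs C} = 1 \qquad\text{and}\qquad \log c(F) \le n(F) < c(F).
\]
By $a^v$ we denote the assignment $a$ with the value of $v$ flipped, and $X^v := \set{a^v : a \in X}$. A set $X$ is \textbf{independent} of $v$ if $X^v = X$.

\subsection{Subcubes of small sets}

For $a \in X \sse \set{0,1}^n$ let $d_X(a)$ be the number of variables $v$ with $a^v \notin X$. The edge-isoperimetric inequality (\cite{Harper,Hart}) says that for $X \ne \emptyset$
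\begin{equation}\label{eq:iso}
  \frac{1}{\abs X}\sum_{a \in X} d_X(a) \ge \log \frac{1}{\mu(X)} .
\end{equation}
Equivalently, a point of $X$ has on average at most $\log \abs X$ neighbours in $X$.

\begin{lem}\label{lem:cubes}
  Consider $X \sse \set{0,1}^n$, an integer $j$ and a real $\alpha \ge 1$, and let $W := 2^j\mu(X)$. There are at most $(1+2^{1-\alpha})^n\, W^\alpha$ clauses $Q$ of length $j$ with $[Q] \sse X$.
\end{lem}
\begin{prf}
We use induction on $n$; the case $n=0$ is clear. Let $X_0,X_1 \sse \set{0,1}^{n-1}$ be the two sections of $X$ along the last variable, and let $W_i := 2^{j-1}\mu(X_i)$. Then $W_0+W_1=W$, and we may assume $W_0 = xW$ with $0 \le x \le \frac12$. Clauses containing the last variable correspond to clauses of length $j-1$ for $X_0$ or $X_1$. The others are clauses of length $j$ for $X_0 \cap X_1$, where $2^j\mu(X_0 \cap X_1) \le 2W_0$. So the total is at most
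\[
  (1+2^{1-\alpha})^{n-1}\, W^\alpha \bigl(x^\alpha + (1-x)^\alpha + (2x)^\alpha\bigr).
\]
The last factor is convex in $x$, with values $1$ at $x=0$ and $1+2^{1-\alpha}$ at $x=\frac12$.
\end{prf}

\subsection{Descriptions}

We count by means of an \textbf{encoder}, who knows the object, and sends bits to a \textbf{decoder}, who follows fixed deterministic rules. Running time plays no role, and the ``first'' object with some property always refers to a fixed order. If at most $b$ bits suffice to let the decoder construct an isomorphic copy of any member of a class, then this class has at most $2^{b+1}$ isomorphism types.

A choice among $q$ alternatives known to the decoder costs $\lceil \log q\rceil$ bits. A list of unknown length costs one further bit per entry, and one bit for its end. Hence, for any integer $q \ge 2$, a multiset of $p$ entries from a known list of length $M$ can be sent with
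\begin{equation}\label{eq:blocks}
  O(1 + p\log q + M/q)
\end{equation}
bits: cut the list into blocks of length $q$, and for each block list the chosen positions.

\section{The range of the parameters}
\label{sec:range}

Before counting, we bound the number of full clauses and the number of variables in terms of the deficiency.

\subsection{Full clauses}

The following is Conjecture 8.1 of \cite{KZ15}. The proof uses only the clause lengths; a closely related extremal problem for binary trees is treated in \cite{JR}.

\begin{thm}\label{thm:fch}
  $\FCH(k) = S_2(k)$ for all $k \ge 1$. For $k \ge 2$ the maximum is attained by a nonsingular clause-set.
\end{thm}
\begin{prf}
Consider $F \in \Uh$ with $n$ variables, $n+k$ clauses and $f \ge 1$ full clauses. The numbers $2^{n-\abs C}$ for the non-full clauses $C$ add up to $2^n-f$. The binary digit sum $\sigma$ is subadditive, and so
\[
  n+k-f \ge \sigma(2^n-f) = n - \sigma(f-1).
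\]
By Legendre's formula, the exponent of $2$ in $(f-1)!$ is $f-1-\sigma(f-1) \le k-1$. Thus $f-1 < S_2(k)$.

Clause-sets $F_k \in \Uh$ of deficiency $k$ with $S_2(k)$ full clauses are constructed in \cite[Theorem 5.5]{KZ15}. There $F_2$ consists of the four full clauses over two variables. For $k \ge 3$, $F_k$ is obtained from some $F_i$ with $2 \le i<k$ by replacing $S_2(k)/2 \ge 2$ clauses $C$ by $C \cup \set v$, $C \cup \set{\ol v}$, for one new variable $v$. This operation preserves nonsingularity.
\end{prf}

\subsection{Variables}

For our purposes any linear bound on the number of variables suffices. We derive one from the splitting theorem of Lovitz and Petrov, of which we need the following case. A \emph{circuit} is a minimal linearly dependent family.

\begin{thm}[\cite{LP}]\label{thm:LP}
  Suppose that the non-zero product tensors $x_{a,1} \otimes \dots \otimes x_{a,t}$, $0 \le a \le c$, form a circuit, and let $d_j$ be the dimension of the span of $x_{0,j},\dots,x_{c,j}$. Then $c \ge 1+\sum_{j=1}^t (d_j-1)$.
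\end{thm}

\begin{thm}\label{thm:linear}
  A nonsingular $F \in \Uh$ of deficiency $k$ has at most $5k-4$ variables.
\end{thm}
\begin{prf}
Let $n := n(F) \ge 1$ and $c := c(F)$. For a variable $v$ let $F_v$ be the set of clauses containing $v$ or $\ol v$. It consists of two \emph{sides}, according to the sign, each with at least two clauses. We say that variables $u \ne v$ \emph{cross} if $F_u \cap F_v \ne \emptyset$ and neither of these sets lies in a side of the other.

For $C \in F$ let $g_C$ be the indicator function on $\set{0,1}^{\set{u,v}}$ of the projection of $[C]$. If $u,v$ cross, then the $g_C$ span a space of dimension $4$. To see this, take a point in the cube of a clause from $F_u \cap F_v$, and vary $u$ and $v$. The cubes of $F$ partition the resulting square, and one part is a point. If there are four parts, we are done. Otherwise, by symmetry, the parts are the points $(0,0)$, $(0,1)$ and the edge $u=1$. They span the functions $g$ with $g(1,0)=g(1,1)$. Since $F_v$ does not lie in a side of $F_u$, there is $C \in F_v$ whose cube does not force $u=0$, and then $g_C(1,0) \ne g_C(1,1)$.

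Choose a maximal family of disjoint crossing pairs, say $m$ pairs, and let $R$ be the set of the other $n-2m$ variables. The indicator functions of the $c$ cubes, together with the constant $1$, form a circuit. They are product tensors, with one factor for each chosen pair and one for each variable of $R$. Theorem \ref{thm:LP} gives $c \ge 1+3m+(n-2m)$, that is, $m \le k-1$.

No two variables of $R$ cross. So their $2\abs R$ sides are pairwise disjoint or nested, and if a side of $v$ lies in a side $S$ of another variable, then $F_v \sse S$. To each of these sides $S$ containing some $F_v$, $v \in R$, assign such a $v$ with $F_v$ maximal. This assignment is injective. Indeed, two sides $S, S'$ with the same $v$ would be nested, say $S \sse S'$ with $S$ a side of $u$, and then $F_v \subsetneq F_u \sse S'$. So at least $\abs R$ sides contain no such $F_v$, and these sides are pairwise disjoint. Hence $n+k = c \ge 2\abs R = 2n-4m$, and $n \le k+4m \le 5k-4$.
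\end{prf}

\section{Kernels}
\label{sec:kernels}

We show that disjoint cubes of equal size, inside a known small set, can be located cheaply, provided that a few literals of each clause may be left open. The algorithm in the proof has two kinds of steps. One is the step of Kleitman and Winston \cite{KW}. The other removes all clauses containing a popular subclause, in the spirit of the spread approximations of \cite{KuZa}.

\begin{lem}\label{lem:kernel}
  Suppose the decoder knows integers $c \ge 4$, $n \le c$, $r \ge 1$, $j \ge 0$ and a set $X \sse \set{0,1}^n$ with $W := 2^j\mu(X) \le c^2$. Let $\lambda := \log c$. Let $P$ be a hitting clause-set whose clauses $C$ have length $j$ and satisfy $[C] \sse X$. Then with
  \[
    O\bigl(1 + r^2\abs P + 2^{-r}\lambda^4 W\bigr)
  \]
  bits the encoder can send a multiset of clauses $Z_C$, one for each $C \in P$, such that $Z_C \sse C$ and $\abs{C \sm Z_C} \le r$. We call $Z_C$ the \textbf{kernel} of $C$.
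\end{lem}
\begin{prf}
Let $\K_0$ be the set of all clauses of length $j$ with cube in $X$. We may assume $\K_0 \ne \emptyset$. Replacing $X$ by the union of these cubes can only decrease $W$, so we assume that $X$ is this union; then $W \ge 1$. Lemma \ref{lem:cubes} with $\alpha = 1+\lambda$ gives $\log\abs{\K_0} = O(\lambda^2)$. So a single member of $\K_0$ can be sent with $O(\lambda^2)$ bits.

\emph{Irregular clauses.} For $Q \in \K_0$ call $v \in \var(Q)$ \emph{loose} if $\mu([Q]^v \cap X) \ge 2^{-j-r}$. Call $Q$ \emph{regular} if it has at most $4^r$ loose variables. For $a \in [Q]$, exactly $j-d_X(a)$ variables $v \in \var(Q)$ satisfy $a^v \in X$. In particular $j - d_X \ge 0$ on all of $X$. The cubes of $P$ are disjoint, so \eqref{eq:iso} gives
\[
  \sum_{C \in P}\ \sum_{v \in \var(C)} \mu([C]^v \cap X) \le \int_X (j-d_X)\,d\mu \le 2^{-j}\,W\log W .
\]
Thus at most $2^{-r}W\log W$ members of $P$ are irregular. They are sent explicitly, and are their own kernels.

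\emph{A dichotomy.} Let $t := (4^r+1)^r$. For every non-empty set $\K$ of regular clauses, one of the following holds.
\begin{enumerate}
\item[(a)] Some clause $Z$ with $\abs Z \ge j-r$ is a subset of at least $\abs\K/(2tW)$ members of $\K$.
\item[(b)] For some $Q \in \K$, at least $2^r\abs\K/(2W)$ members of $\K$ do not clash with $Q$.
\end{enumerate}
The sum of the indicator functions of the cubes of $\K$ is supported on $X$. So by the Cauchy--Schwarz inequality
\[
  \sum_{Q,Q' \in \K} \mu([Q] \cap [Q']) \ge \frac{(2^{-j}\abs\K)^2}{\mu(X)} = \frac{2^{-j}\abs\K^2}{W}.
\]
Hence there is $Q \in \K$ with $\sum_{Q'} 2^{-\abs{Q \sm Q'}} \ge \abs\K/W$, where $Q'$ runs through the members of $\K$ not clashing with $Q$. Consider such a $Q'$ with $\abs{Q \sm Q'} \le r$. A variable $v$ of $Q \sm Q'$ does not occur in $Q'$, so $([Q] \cap [Q'])^v \sse [Q'] \sse X$, and $v$ is loose for $Q$. This leaves at most $t$ possibilities for the clause $Q \cap Q'$. If (a) fails, these $Q'$ therefore contribute less than $\abs\K/(2W)$ to the sum. Every other $Q'$ contributes less than $2^{-r}$, and (b) follows.

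\emph{The algorithm.} Start with the set $\K$ of all regular clauses and an empty list. While $\K \ne \emptyset$, proceed as follows. If (a) holds, append the first such $Z$ to the list, and delete its supersets from $\K$. Otherwise take the first $Q$ as in (b). If $Q \notin P$, delete only $Q$. If $Q \in P$, call $Q$ \emph{selected}, append it to the list, and delete all clauses not clashing with $Q$, including $Q$ itself.

Since $P$ is hitting, a regular $C \in P$ is deleted only by being selected or by containing some $Z$. So the final list contains a kernel for $C$. The decoder can repeat the algorithm when given the set of selected clauses.

If a kind of step removes at least a proportion $\eta$ of $\K$ each time, and occurs at all, then $\eta \le 1$, and it occurs at most $1+\eta^{-1}\ln\abs{\K_0} = O(\lambda^2/\eta)$ times. So there are $O(2^{-r}\lambda^2W)$ selected clauses, which are sent with $O(1+2^{-r}\lambda^4W)$ bits, and the list has length $O(t\lambda^2W)$. Finally the kernels are picked from the list by \eqref{eq:blocks} with $q = 2^rt$, where $\log q = O(r^2)$.
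\end{prf}

\section{An approximate Tarsi Lemma}
\label{sec:tarsi}

A partition of the cube has fewer variables than clauses. We need a version for clause-sets which only nearly partition a given set. It can not cover all variables, since a single very long clause of negligible measure may contain many of them. So we count only the variables occurring in clauses which are short compared with the scale of the error.

\begin{lem}\label{lem:tarsi}
  Let $G$ be a clause-set and $V$ a set of variables, such that each clause of $G$ has at most $\rho \ge 1$ variables in $V$. Let $X,Y$ be sets of assignments which are independent of all $v \in V$. Assume that the sets $[D] \sm Y$, $D \in G$, are pairwise disjoint and contained in $X$, and let $U$ be the part of $X \sm Y$ which they do not cover.

  For integers $h,s \ge 0$ let $V'$ be the set of variables of $V$ occurring in clauses of $G$ of length less than $h$, and let $G' := \set{D \in G : \abs D < h+s}$. Then
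  \[
    \abs{V'} \le \abs{G'} + \rho\,2^{-s}\abs G + \rho\,2^{h+s}\bigl(\abs G\,\mu(Y) + 2\rho\,\mu(U)\bigr).
  \]
\end{lem}
\begin{prf}
Choose an assignment $z$ uniformly at random. For $D \in G$ let $z_D$ be the point of $[D]$ nearest to $z$, and let $\Delta(D)$ be the set of variables where $z_D$ and $z$ differ. The point $z_D$ is uniformly distributed in $[D]$. For every $a \in [D]$, the set $\Delta(D)$ consists of those variables of $D$ where $a$ and $z$ differ.

For each $v \in V'$ fix, independently of $z$, a clause $C_v \in G$ with $v \in \var(C_v)$ and $\abs{C_v}<h$. Call $D \in G$ \emph{eligible} for $v$ if
\[
  v \in \var(D) \quad\text{and}\quad \Delta(D) \sm \set v \sse \Delta(C_v).
\]
The clause $C_v$ is eligible. Choose an eligible $D_v$ minimising $\abs{\Delta(D_v) \sm \set v}$, and among the minimisers prefer one with $v \in \Delta(D_v)$.

Call $D \in G'$ \emph{good} if $z_D \notin Y$ and $(z_D)^u \notin U$ for all $u \in V \cap \var(D)$. We claim that a good $D$ equals $D_v$ for at most one $v$. Put $a := z_D$. All points obtained from $a$ by flipping variables of $V$ lie in $X \sm Y$, and thus in at most one cube of $G$. The points $a^u$ with $u \in V \cap \var(D)$ lie in exactly one.

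First, $D = D_v$ implies $v \in \Delta(D)$. Otherwise let $a^v \in [B]$, $B \in G$. Then $B \ne D$, so $a \notin [B]$ and $v \in \var(B)$. Moreover $v \in \Delta(B) \sse \Delta(D) \cup \set v$. Thus $B$ is eligible and would have been preferred to $D$.

Now suppose $D = D_u = D_v$ with $u \ne v$, so that $u,v \in \Delta(D)$. Let $a^u \in [B]$ and $a^v \in [B']$, where $B,B' \in G$. We have $\Delta(B) \sse \Delta(D) \sm \set u$, so the minimality of $D_v$ gives $v \notin \var(B)$. In the same way $u \notin \var(B')$. Then $(a^u)^v$ lies in both cubes, and $B=B'$. This clause contains neither variable, so $B \ne D$ and $a \in [B]$. This contradiction proves the claim. Therefore
\begin{equation}\label{eq:three}
  \abs{V'} \le \abs{G'} + \abs{\set{v \in V' : D_v \notin G'}} + \rho\,\abs{\set{D \in G' : D \text{ is not good}}}.
\end{equation}
It remains to bound the expectations of the last two terms.

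A clause $D \in G \sm G'$ has more than $s$ variables outside $\var(C_v)$. If $D$ is eligible for $v$, then none of them is in $\Delta(D)$, and this has probability at most $2^{-s}$. There are at most $\rho\abs G$ pairs $(v,D)$ with $v \in V \cap \var(D)$. So the second term of \eqref{eq:three} has expectation at most $\rho\,2^{-s}\abs G$.

The expected number of clauses in $G'$ which are not good is at most
\[
  2^{h+s}\sum_{D \in G'}\Bigl(\mu(Y) + \sum_{u \in V \cap \var(D)} \mu([D]^u \cap U)\Bigr).
\]
So it suffices to show that a point $b \in U$ lies in at most $2\rho$ of the sets $[D]^u$ in this sum. Suppose it lies in $m$ of them. As $b^u \notin Y$, they belong to $m$ different variables $u$; write $B_u$ for the corresponding clause. For two of these variables $u \ne v$ we have $v \in \var(B_u)$ or $u \in \var(B_v)$. Otherwise $B_u \ne B_v$, while both cubes contain $(b^u)^v \notin Y$. Hence $m(m-1)/2 \le m(\rho-1)$, and $m < 2\rho$.
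\end{prf}

\section{Describing a hitting clause-set}
\label{sec:describe}

In this section $F \in \Uh$ has the variables $1,\dots,n$ and $c$ clauses, and the decoder knows $n$ and $c$. We put
\[
  \lambda := \log c, \qquad L := \lceil \lambda^{1/3}\rceil, \qquad s := \lceil 3\log\lambda\rceil, \qquad r := 2L .
\]
We assume that $c$ exceeds a suitable absolute constant. In particular
\begin{equation}\label{eq:large}
  2^{2s}\lambda^4 \le 2^L, \qquad 2s \le L, \qquad 4L \le \lambda \le n .
\end{equation}
Let $F[i,j) := \set{C \in F : i \le \abs C < j}$. The measure left uncovered by $F[0,j)$ is $2^{-j}w_j$, where
\begin{equation}\label{eq:w}
  w_j := \sum_{C \in F,\ \abs C \ge j} 2^{j-\abs C}. \qquad\text{We have } w_j \le c \text{ and } \sum_{j \ge 0} w_j \le 2c .
\end{equation}

\subsection{One stage}

A stage extends the knowledge of the decoder by at most $L$ clause lengths. It also makes use of the clauses of the next $2s$ lengths, which are forgotten afterwards. The following example shows the role of unknowns.

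\begin{examp}
  Consider $\set{\set{1},\set{-1,2},\set{-1,-2}}$ with empty kernels. The decoder starts from $\set{y_1},\set{y_2,y_3},\set{y_4,y_5}$ and asks, for each pair of clauses, where it clashes. The answers $y_2=\ol{y_1}$, $y_4=\ol{y_1}$, $y_5=\ol{y_3}$ specify only positions in clauses. Two unknowns remain. They stand for different variables which have not been seen before, and so up to isomorphism they need no names.
\end{examp}

\begin{lem}\label{lem:stage}
  Suppose the decoder knows integers $0 \le \ell < h \le \ell+L$ and the clause-set $F[0,\ell)$. Let $g := \abs{F[\ell,h+2s)}$ and $\nu := n(F[0,h)) - n(F[0,\ell))$. With at most
  \[
    \bigl(\abs{F[\ell,h+s)} - \nu\bigr)\log n + O\bigl(L^2g + w_\ell + w_{h+2s} + L\bigr)
  \]
  bits the encoder can send $F'[0,h)$, where $F'$ is an isomorphic copy of $F$ with the same variables and with $F'[0,\ell) = F[0,\ell)$.
\end{lem}
\begin{prf}
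Call the variables of $F[0,\ell)$ \emph{old}, and the other variables of $F$ \emph{new}. Let $X$ be the set of assignments satisfying $F[0,\ell)$. It is known to the decoder, depends only on the old variables, and has measure $2^{-\ell}w_\ell$. It contains the cubes of all clauses of $F$ of length at least $\ell$.

\emph{Step 1: kernels.} For each $j$ with $\ell \le j < h+2s$ apply Lemma \ref{lem:kernel} to the clauses of length $j$. Here $W = 2^{j-\ell}w_\ell \le c^2$, and these values of $W$ add up to at most $2^{L+2s}w_\ell$. By \eqref{eq:large} the total cost is $O(L + L^2g + w_\ell)$.

The decoder now replaces the new variables in the kernels by symbols which we call \emph{unknowns}, one for each such variable. It then fills every kernel up to the length of its clause, using a further unknown for each missing literal. This gives a clause-set $G$ over the old variables and the unknowns. The encoder has a map $\pi$ from the literals over these to the literals of $F$, with the following properties:
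\begin{quote}
  $\pi$ commutes with complementation, fixes the old literals, is injective on each clause of $G$, and induces a bijection from $G$ to $F[\ell,h+2s)$.
\end{quote}
Suppose $C \in F[\ell,h+2s)$ has $i$ new variables. After their removal from $C$ the cube still lies in $X$. So $2^{i-\abs C} \le 2^{-\ell}c$, and $i \le \lambda+2L$. Hence every clause of $G$ has at most $\lambda+2L+r \le 2\lambda$ unknowns.

\emph{Step 2: identifications.} The decoder looks for the first pair of different clauses $A \in G$ and $B \in G \cup F[0,\ell)$ such that
\begin{equation}\label{eq:pair}
  A \text{ and } B \text{ do not clash, and } \abs{A \cup B} \le \ell+9\lambda .
\end{equation}
Their images under $\pi$ do clash. The encoder specifies $x \in A$ and $y \in B$ with $\pi(x) = \ol{\pi(y)}$. Necessarily $x \notin B$ and $y \notin A$. The variables of $x$ and $y$ are different, and at least one of them is an unknown. As $\abs A \ge \ell$, there are at most $9\lambda$ possibilities for $y$. If $B \in G$, the same holds for $x$. Otherwise $x$ is a literal over an unknown, which leaves at most $2\lambda$ possibilities. So $O(\log\lambda)$ bits suffice.

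Now one unknown is eliminated throughout $G$ by means of the equation $x = \ol y$. No clause of $G$ contains the variables of both $x$ and $y$, since they have the same image. So the properties of $\pi$ are preserved, and no clause gains unknowns. This is repeated until no pair satisfies \eqref{eq:pair}.

Each new variable occurring in a kernel always remains the image of some unknown, and at the start there were at most $rg$ further unknowns. So there are at most $rg$ repetitions. They cost $O(rg\log\lambda) = O(L^2g)$ bits.

\emph{Step 3: counting the unknowns.} We now consider assignments to the old variables and to the set $V$ of remaining unknowns. The set $X$ makes sense here too, and has the same measure. For every remaining non-clashing pair of different clauses $A \in G$, $B \in G \cup F[0,\ell)$, take the cube of the old literals of $A \cup B$. Let $Y$ be the union of these cubes. Each of them is defined by more than $\ell+5\lambda$ literals, so
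\[
  \mu(Y) \le c^2\, 2^{-\ell-5\lambda} = 2^{-\ell}c^{-3}.
\]
The sets $X$ and $Y$ are independent of the unknowns. Outside $Y$, the cubes of $G$ are pairwise disjoint and lie in $X$. So Lemma \ref{lem:tarsi} applies, with $\rho = 2\lambda$. The clauses of $G$ have the same lengths as those of $F[\ell,h+2s)$, and therefore
\[
  \mu(U) \le \mu(X) - \sum_{A \in G}\bigl(2^{-\abs A} - \mu(Y)\bigr) = 2^{-h-2s}w_{h+2s} + g\,\mu(Y).
\]
Let $V'$ be the set of unknowns occurring in clauses of length less than $h$. Using $2^s \ge \lambda^3$ and $g \le c$ we get
\begin{align}
  \abs{V'} &\le \abs{F[\ell,h+s)} + \frac{2g}{\lambda^2} + \frac{8w_{h+2s}}{\lambda} + \frac{12\lambda^2\,2^{L+s}}{c^2} \notag\\
  &\le \abs{F[\ell,h+s)} + O\Bigl(\frac{g+w_{h+2s}+1}{\lambda}\Bigr). \label{eq:unknowns}
\end{align}

\emph{Step 4: names.} The unknowns $y \in V'$ are treated in order. One bit says whether $y$ is \emph{fresh}, meaning that the variable of $\pi(y)$ is new and does not underlie the image of an earlier member of $V'$. If $y$ is not fresh, the encoder specifies a literal with the same image, over an old variable or an earlier fresh unknown. There are at most $2n$ such literals, and the decoder substitutes the specified one for $y$. Exactly $\nu$ unknowns are fresh. So this step costs $(\abs{V'}-\nu)\log n + O(\abs{V'})$ bits. By \eqref{eq:unknowns} and $\log n \le \lambda$, the total cost is as stated.

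The decoder replaces the fresh unknowns by the first $\nu$ new variables, and discards the clauses of length at least $h$. It now knows $F'[0,h)$, where $F'$ arises from $F$ by permuting and flipping new variables.
\end{prf}

\subsection{All stages together}

\begin{thm}\label{thm:upper}
  Let $n,k \ge 1$, $c := n+k \ge 4$ and $0 \le f \le c$. The number of isomorphism types of $F \in \Uh$ with $n$ variables, deficiency $k$ and at least $f$ full clauses is at most
  \[
    n^{k-f} \cdot 2^{O(E(c))}.
  \]
\end{thm}
\begin{prf}
Bounded values of $c$ are absorbed by the implied constant, so let $c$ be large. By averaging there is a residue $\tau$ modulo $L$ such that at most $cs/L$ clauses have a length congruent to one of $\tau,\dots,\tau+s-1$. The encoder sends $\tau$. Let $\ell_0 := 0$, and let $\ell_1 < \dots < \ell_m$ be the numbers in $\set{1,\dots,n}$ which are congruent to $\tau$.

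Apply Lemma \ref{lem:stage} with $(\ell,h) = (\ell_{i-1},\ell_i)$ for $i=1,\dots,m$. After each stage the encoder continues with $F'$ in place of $F$. Each clause is counted by $g$ in at most two stages, and $mL \le n+L$. Together with \eqref{eq:w}, this shows that the $O$-terms add up to $O(cL^2)$. No clause of $F[0,\ell_m)$ is full, and so by the choice of $\tau$
\begin{equation}\label{eq:sum}
  \sum_{i=1}^m \abs{F[\ell_{i-1},\ell_i+s)} \le c-f+\frac{cs}{L}.
\end{equation}

The decoder now knows $F[0,\ell_m)$, and thus the union $X \sse \set{0,1}^n$ of the remaining cubes. These have dimension less than $L$, so $\abs X \le 2^Lc \le c^2$. The set $X$ is independent of the variables missing from $F[0,\ell_m)$, and it is non-empty if there is such a variable. So at most $2\lambda$ variables are missing, and the numbers $\nu$ of the stages add up to at least $n-2\lambda$.

By \eqref{eq:iso}, every non-empty subset of $X$ has a point with at most $2\lambda$ neighbours in this subset. So $X$ can be ordered such that each point has at most $2\lambda$ later neighbours. A subcube of $X$ is determined by its first point and the neighbours of that point in the subcube. Hence $X$ has at most $2^L(2\lambda+1)^L c$ subcubes of dimension less than $L$. By \eqref{eq:blocks}, the remaining clauses can be sent with $O(cL\log\lambda)$ bits.

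Using \eqref{eq:sum}, the whole description has length at most
\[
  \Bigl(c-f+\frac{cs}{L}-n+2\lambda\Bigr)\log n + O(cL^2) = (k-f)\log n + O(c\lambda^{2/3}\log\lambda),
\]
as required.
\end{prf}

\section{Applications}
\label{sec:appl}

For the matching lower bounds we use decision trees in which no variable is repeated on a path. Each leaf gives the clause falsified by exactly the assignments reaching it, and these clauses form an element of $\Uh$.

\begin{lem}\label{lem:trees}
  Let $M,d,q$ be positive integers with $M \le 2^d$ and $d \le q$. The decision trees with $M$ leaves and with variables from a given set of size $q$ yield at least $\lfloor q/d\rfloor^{M-1}$ different clause-sets.
\end{lem}
\begin{prf}
Fix a binary tree with $M$ leaves and depth at most $d$, and disjoint sets $V_0,\dots,V_{d-1}$ of $\lfloor q/d\rfloor$ variables each. Label every inner node of depth $i$ by any variable from $V_i$. Sorting the literals of a clause by these sets recovers the path to its leaf and the labels on that path. So the clause-set determines the labels of all $M-1$ inner nodes.
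\end{prf}

We can now determine the size of the layers of the classification.

\begin{thm}\label{thm:T}
  For $k \ge 4$ and $0 \le f \le S_2(k)$ we have
  \[
    \log T(k,f) = (k-f)\log k + O(E(k)),
  \]
  while $T(k,f)=0$ for $f > S_2(k)$. In particular, there are $k^{k+o(k)}$ isomorphism types of nonsingular unsatisfiable hitting clause-sets of deficiency $k$.
\end{thm}
\begin{prf}
By Theorem \ref{thm:fch}, $T(k,f) \ge 1$ holds exactly for $f \le S_2(k)$. By \cite[Theorem 6.1]{KZ15} we have $S_2(k) \le k+1+\log k$. So if $k-f$ is negative, then $\abs{k-f}\log k = O((\log k)^2)$. The upper bound now follows by summing Theorem \ref{thm:upper} over the values $n \le 5k-4$ allowed by Theorem \ref{thm:linear}.

For the lower bound we may assume that $k$ is large. Let $n := \lfloor k/\log k\rfloor$. If $f > k-3n$, then the main term is $O(k)$, and $T(k,f) \ge 1$ suffices. So let $f \le k-3n$. We build decision trees which first query the variables $1$ and $2$, and continue in the four branches as follows.
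\begin{enumerate}
\item Two branches each contain a path querying $3,\dots,n$, with $n-1$ leaves. This makes the clause-set nonsingular, with exactly $n$ variables.
\item The third branch queries $3,\dots,n$ in this order. It stops early as soon as the answers exclude the $f$ lexicographically first assignments to these variables. So it has at least $f$ leaves giving full clauses, and at most $f+n$ leaves in total.
\item The fourth branch contains an arbitrary tree over the variables $3,\dots,n$ with $M$ leaves, where $M$ is chosen so that there are $n+k$ leaves altogether. We have $1 \le k-f-2n \le M \le k$.
\end{enumerate}
Apply Lemma \ref{lem:trees} with $q=n-2$ and $d = \lceil\log k\rceil$. The logarithm of the number of clause-sets obtained is at least
\[
  (k-f-2n-1)\bigl(\log k - O(\log\log k)\bigr) = (k-f)\log k - O(k\log\log k).
\]
An isomorphism type accounts for at most $2^n n! = 2^{O(k)}$ of them.
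\end{prf}

Comparing Theorems \ref{thm:upper} and \ref{thm:T} with the value of $T(k,0)$ gives information on typical members of a layer.

\begin{corol}
  Fix $0<\varepsilon<1$. Among the types of nonsingular $F \in \Uh$ of deficiency $k$, the proportion with $n(F) \le k^{1-\varepsilon}$ or $\fc(F) \ge \varepsilon k$ is at most $k^{-\varepsilon k+o(k)}$.
\end{corol}

Finally we count the partitions of a given cube. Here nonsingularity is not required, and Section \ref{sec:range} is not used.

\begin{thm}\label{thm:H}
  For $4 \le c \le 2^N$ we have $\log H(N,c) = (c-1)\log N + O(E(c))$. The same formula holds if only partitions given by decision trees are counted.
\end{thm}
\begin{prf}
Let $d := \lceil\log c\rceil \le N$. By Lemma \ref{lem:trees}, decision trees give at least $(N/(2d))^{c-1}$ partitions. Conversely, a partition is an element of $\Uh$ with $n \le \min(N,c-1)$ variables. By Theorem \ref{thm:upper} there are at most $n^{c-n}\,2^{O(E(c))}$ types for each $n$, and each type yields at most $(2N)^n$ partitions. Since
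\[
  n^{c-n}(2N)^n \le c\,N^{c-1-n}(2N)^n \le c\,2^c N^{c-1},
\]
summing over $n$ gives the upper bound.
\end{prf}

\section{Conclusion and Outlook}
\label{sec:concl}

To first order, an isomorphism type in the $k$-th layer of nonsingular $\Uh$ carries $k\log k$ bits. Each prescribed full clause removes $\log k$ of them, and the possible numbers of full clauses end exactly at $S_2(k)$. In this sense general partitions are no richer than decision trees.

We have not determined the second-order term. The error in Theorem \ref{thm:H} can not be lowered to $O(c\log\log c)$. For any large fixed $r$, the almost perfect packings by $r$-dimensional subcubes in the proof of \cite[Proposition 1.7]{ABP} give $\log H(N,c) \ge \frac r3\, c\log N$ for all large $N$ and some $c$ between $2^{N-r}$ and $2^{N-r+1}$. On the other hand, the exponent $2/3$ in $E$ arises from balancing the cost of the kernels against the overlap of consecutive stages, and we do not expect it to be the truth.

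\begin{conj}
  Theorems \ref{thm:T} and \ref{thm:H} remain true with $x(\log\log x)^{A}$ in place of $E(x)$, for some absolute constant $A$.
\end{conj}

There may also be a structural reason for our bounds. Every decision tree with $c$ leaves arises by identifying variables in one of at most $4^c$ trees with distinct labels. Is there similarly a list of $c^{o(c)}$ elements of $\Uh$, from which all those with $c$ clauses arise by substituting literals for variables? Our description does not give such a list, since the names chosen in one stage affect how the next stage is read.

\begin{thebibliography}{99}

\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A} 43 (1986), 196--204.

\bibitem{ABP} N.~Alon, J.~Balogh and V.~N. Potapov. Partitioning the hypercube into smaller hypercubes. arXiv:2401.00299.

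\bibitem{BBMST} P.~Balister, B.~Bollob\'as, R.~Morris, J.~Sahasrabudhe and M.~Tiba. The structure and number of Erd\H{o}s covering systems. arXiv:1904.04806.

\bibitem{Irr} Y.~Filmus, E.~A. Hirsch, S.~Kurz, F.~Ihringer, A.~Riazanov, A.~Smal and M.~Vinyals. Irreducible subcube partitions. \emph{Electron. J. Combin.} 30 (2023), Paper 3.29.

\bibitem{Hit} Y.~Filmus, E.~A. Hirsch, A.~Riazanov, A.~Smal and M.~Vinyals. Proving unsatisfiability with hitting formulas. arXiv:2302.06241.

\bibitem{GGRS} I.~P. Goulden, A.~Granville, L.~B. Richmond and J.~Shallit. Natural exact covering systems and the reversion of the M\"obius series. arXiv:1711.04109.

\bibitem{Harper} L.~H. Harper. Optimal assignments of numbers to vertices. \emph{J. Soc. Indust. Appl. Math.} 12 (1964), 131--135.

\bibitem{Hart} S.~Hart. A note on the edges of the $n$-cube. \emph{Discrete Math.} 14 (1976), 157--163.

\bibitem{JR} B.~Jackson and F.~Ruskey. Meta-Fibonacci sequences, binary trees and extremal compact codes. \emph{Electron. J. Combin.} 13 (2006), R26.

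\bibitem{KB} H.~Kleine B\"uning. On subclasses of minimal unsatisfiable formulas. \emph{Discrete Appl. Math.} 107 (2000), 83--98.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41 (1982), 167--172.

\bibitem{KZ11} O.~Kullmann and X.~Zhao. On variables with few occurrences in conjunctive normal forms. arXiv:1010.5756.

\bibitem{KZ15} O.~Kullmann and X.~Zhao. Parameters for minimal unsatisfiability: Smarandache primitive numbers and full clauses. arXiv:1505.02318.

\bibitem{KZ16} O.~Kullmann and X.~Zhao. Unsatisfiable hitting clause-sets with three more clauses than variables. arXiv:1604.01288.

\bibitem{KuZa} A.~Kupavskii and D.~Zakharov. Spread approximations for forbidden intersections problems. \emph{Adv. Math.} 445 (2024).

\bibitem{LP} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11 (2023), e27.

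\bibitem{PS} T.~Peitl and S.~Szeider. Are hitting formulas hard for resolution? \emph{Discrete Appl. Math.} 337 (2023), 173--184.

\bibitem{Rec1} \emph{On some problems of subcube partitions}. Preprint, arXiv:2612.06977, 2026.

\bibitem{Rec2} \emph{Counting subcube partitions with a bound on the dimension}. Preprint, arXiv:2612.24354, 2026.

\end{thebibliography}

\end{document}
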